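# Spurious local minima of deep linear 1D convolutional networks: two channels for generic data and a square-root law in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many channels a deep linear 1D convolutional neural network (CNN) with scalar input and output signals needs for all local minima of its training loss to be global. For almost all training data, two channels per hidden layer suffice, whatever the depth, the kernel sizes and the number of samples. One channel does not suffice. For worst-case data, no fixed number of channels is enough: with $L$ layers of equal kernel size, the critical number is $\sqrt L$ up to a factor $O(\log L)$. The upper bounds rest on a matrix factorization that turns perturbations with long kernels into perturbations with the original kernel sizes. The lower bound is an explicit network.

## I. Introduction

Linear networks are the standard model for studying how depth affects a training landscape. For fully connected layers, every local minimum of the squared loss is global [1], [2]. The same holds for every differentiable convex loss if each hidden layer is at least as wide as the input or the output [3], see also [4], [5]. The required width does not depend on the depth.

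Baldi asked whether locally connected linear networks can have non-global local minima [6]. Kohn, Merkh, Montúfar and Trager showed that linear CNNs can, and linked these minima to repeated roots of the end-to-end filter [7]. Later work treats strides [8] and the convergence of gradient flow to critical points [9]. These results concern one channel per layer. With several channels, the regularizer induced by two-layer networks has been analyzed [10], and stacks of linear convolutions are used to overparameterize a filter during training [11]. To our knowledge, it has been open how many channels remove the spurious minima of a deep linear CNN.

The proof for dense networks perturbs a layer in a direction that the rest of the network annihilates. In a CNN, such a direction is a filter whose length typically grows with the depth, so it does not fit into one kernel. We therefore allow long kernels at first. We then restore the kernel sizes by a frequency-dependent change of the hidden coordinates, obtained from a Wiener–Hopf factorization [12].

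We prove three results for networks with scalar input and output signals.

- For almost all data, two channels remove all spurious local minima at every depth (Theorem 8).
- For $L$ layers of equal kernel size, $2+\sqrt L\lceil\log_2L\rceil$ channels remove them for all data and all differentiable convex losses (Theorem 12).
- With $c\ge2$ channels and $L\ge24(c-1)^2+10$ layers, spurious local minima exist for some noise-free data, although the network represents every filter (Theorem 14).

Section II defines the training problem and Section III collects the tools. Section IV proves the upper bounds, Section V constructs the spurious minima, and Section VI concludes.

**Notation:** $\mathcal P_d$ is the space of real polynomials in $z$ of degree at most $d$, with the Euclidean inner product on coefficients. The degree of a polynomial matrix is the largest degree of an entry. Its order, $\operatorname{ord}$, at a point of $\mathbb C$ is the smallest order of vanishing of an entry. Ranks and kernels are taken over the field $\mathbb R(z)$. The unit vectors are $\mathbf e_a$, and $\mathbf 1$ is the all-ones vector.

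## II. Problem statement

We consider $L\ge2$ convolutional layers with stride one,
$$w^j_t=\sum_{a=0}^{k_j}K^j_a\,w^{j-1}_{t-a},\qquad K^j_a\in\mathbb R^{c_j\times c_{j-1}}.$$
Layer $j$ has kernel size $k_j+1$ and $c_j$ output channels, where $c_0=c_L=1$. We identify it with $W_j(z)=\sum_aK^j_az^a$ and set
$$d_j=k_1+\dots+k_j,\qquad D=d_L,\qquad c=\min_{0<j<L}c_j .$$
A *network* $\theta=(W_1,\dots,W_L)$ has the end-to-end *filter*
$$\mu(\theta)=W_L\cdots W_1\in\mathcal P_D .$$

If $c\ge2$, then $\mu$ is onto. Indeed, any $f\in\mathcal P_D$ can be written as $\sum_jz^{d_{j-1}}p_j$ with $p_j\in\mathcal P_{k_j}$. It is realized by
$$W_1=\begin{bmatrix}z^{k_1}\\p_1\end{bmatrix},\qquad W_j=\begin{bmatrix}z^{k_j}&0\\p_j&1\end{bmatrix},\qquad W_L=\begin{bmatrix}p_L&1\end{bmatrix},\tag{1}$$
padded with zeros.

The training data are $N\ge1$ inputs $x^n=(x^n_{1-D},\dots,x^n_T)$ and outputs $y^n\in\mathbb R^T$, where $T\ge1$. The squared loss of a filter is
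$$\ell(f)=\frac12\sum_{n=1}^N\|f*x^n-y^n\|^2,\qquad (f*x)_t=\sum_{a=0}^Df_a\,x_{t-a}.\tag{2}$$
A local minimum of $\ell\circ\mu$, not necessarily strict, is *spurious* if it is not global.

**Problem 1.** Determine how large $c$ must be for $\ell\circ\mu$ to have no spurious local minimum (a) for almost all data and (b) for all data.

## III. Preliminaries

Write $W_{j:i}=W_j\cdots W_i$, where an empty product is the identity. With $R_j=W_{j:1}$ and $S_j=W_{L:j+1}$, the derivative of $\mu$ is
$$d\mu_\theta(\delta)=\sum_{j=1}^LS_j\,\delta_j\,R_{j-1}.\tag{3}$$

### A. Plateaus

A *plateau* of $f$ is a nonempty, relatively open subset $O$ of $\mu^{-1}(f)$. Let $V(O)\subseteq\mathcal P_D$ be the span of the images of $d\mu_\theta$ over all $\theta\in O$. Shrinking $O$ can only shrink $V(O)$. The following observation also underlies the dense case [3], [4].

**Lemma 2.** Let $\ell$ be differentiable and let $\theta$ be a local minimum of $\ell\circ\mu$ with filter $f$. Then $\nabla\ell(f)\perp V(O)$ for some plateau $O$ of $f$ containing $\theta$.

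*Proof:* Suppose that $\theta$ minimizes $\ell\circ\mu$ on an open set. Every point of that set with filter $f$ does so too, and is therefore a critical point. ∎

### B. Contents and symmetries

If $R_j\ne0$, its *content* $\kappa_j$ is the monic greatest common divisor of its entries. The column $r_j=R_j/\kappa_j$ vanishes nowhere in $\mathbb C$. By Bézout's identity, there is a polynomial row $\rho_j$ with $\rho_jr_j=1$. Moreover, $\pi_j=\kappa_j/\kappa_{j-1}$ is a monic polynomial, and
$$W_j\,r_{j-1}=\pi_j\,r_j,\qquad \kappa_0=r_0=\rho_0=1.\tag{4}$$

**Lemma 3.** Every plateau of a filter $f\ne0$ contains a plateau on which all contents are constant.

*Proof:* Each $\kappa_j$ is one of the finitely many monic divisors of $f$. Divisibility of $R_j$ by a fixed polynomial is a closed condition. Hence $\kappa_j(\theta')$ divides $\kappa_j(\theta)$ for all $\theta'$ in the plateau near $\theta$. Choose $\theta$ to minimize $\sum_j\deg\kappa_j$. ∎

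We use two symmetries. First, transposing all layers and reversing their order preserves the filter.

Second, for $a\in\mathbb R$, the linear bijections $p(z)\mapsto z^dp(a+1/z)$ of the spaces $\mathcal P_d$ commute with $\mu$. They preserve ranks and $\dim V(O)$. They also preserve the number of distinct roots of $f$ in $\mathbb C\cup\{\infty\}$, where $\infty$ is a root if $\deg f<D$. The new coefficient of $z^d$ is $p(a)$, so a given nonzero $R_j$ may be assumed to have degree $d_j$.

After also rescaling $W_L$, we may assume that a nonzero filter is *normalized*, i.e., monic of degree $D$. Then $f=\pi_1\cdots\pi_L$, $r_L=1$, and $\deg R_j=d_j$ for all $j$.

### C. Shortening long kernels

The next lemma applies the classical factorization of matrix functions near the identity [12] to all layers at once.

**Lemma 4.** Let $\theta$ be a network and let $\widetilde W_j(t)$, $t\in\mathbb R^q$, be real polynomial matrices of any degree. Suppose that
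$$h_j(t)\,\widetilde W_j(t)=W_j\,h_{j-1}(t),\qquad j=1,\dots,L,\tag{5}$$
where each $h_j(t)$ is a polynomial in $t$ with coefficients in $\mathbb R(z)^{c_j\times c_j}$ and $h_j(0)=I$. Let $\Omega=\{|z|<\sigma\}$ with $\sigma$ sufficiently large. Then, for small $t$, there is a smooth family of networks $\theta(t)$ with the original kernel sizes such that $\theta(0)=\theta$ and
$$W_j(t)=g_j(t)\,\widetilde W_j(t)\,g_{j-1}(t)^{-1}\quad\text{on }\Omega.\tag{6}$$
The matrices $g_j(t)$ are holomorphic and invertible on $\Omega$ and tend to $I$ uniformly as $t\to0$. The coefficient of $z^{k_j}$ in $W_j(t)$ does not depend on $t$.

*Proof:* Let $\Omega$ contain all finite poles of the coefficients of the $h_j$. Then $h_j(t)$ lies in the Banach algebra $\mathcal A$ of real matrix Laurent series $\sum_nA_nz^n$ with $\sum_n\|A_n\|\sigma^n<\infty$. Split $\mathcal A=\mathcal A_-\oplus\mathcal A_+$ into negative and nonnegative powers.

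The map $(A,B)\mapsto(I+A)(I+B)$ from $\mathcal A_-\times\mathcal A_+$ to $\mathcal A$ has an invertible derivative at $0$. By the inverse function theorem, $h_j=g_j^-g_j$ with $g_j^-\in I+\mathcal A_-$ and $g_j\in I+\mathcal A_+$. Both factors are smooth in $t$ and equal $I$ at $t=0$. By the Neumann series, their inverses lie in the same sets. Now (5) gives
$$g_j\widetilde W_jg_{j-1}^{-1}=(g_j^-)^{-1}W_j\,g_{j-1}^-.$$
The left side has no negative powers. The right side has no powers above $k_j$, and it has the same coefficient of $z^{k_j}$ as $W_j$. Their common value is the required $W_j(t)$. ∎

By (6), we have $R_j(t)=g_j\widetilde R_jg_0^{-1}$ and $S_j(t)=g_L\widetilde S_jg_j^{-1}$ on $\Omega$. Hence $R_j(t)$ and $S_j(t)$ have the same orders as $\widetilde R_j$ and $\widetilde S_j$ at every point of $\Omega$.

## IV. Networks without spurious minima

We first show that, for a normalized filter, only a nontrivial content can keep $d\mu_\theta$ from being onto. We also show that the roots of the contents can be moved. We then treat generic data and arbitrary data in turn.

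### A. The role of the contents

**Lemma 5.** If $\deg R_{L-1}=d_{L-1}$ and $S_1\neq0$, then the image of $d\mu_\theta$ contains every multiple of $\kappa_{L-1}$ in $\mathcal P_D$.

*Proof:* Let $p=e\,\kappa_{L-1}\in\mathcal P_D$. Inverting an entry of $R_{L-1}$ of top degree gives a rational row $\lambda$ with $\lambda R_{L-1}=1$ and $\lambda=O(z^{-d_{L-1}})$ at infinity. The row $\varphi=e\rho_{L-1}-p\lambda$ satisfies $\varphi R_{L-1}=0$. Choose a rational column $\psi$ with $S_1\psi=1$, and set
$$\xi_0=\xi_L=0,\qquad \xi_j=W_{j:2}\,\psi\,\varphi\,W_{L-1:j+1}\quad(0<j<L).$$
With $(\partial\xi)_j=W_j\xi_{j-1}-\xi_jW_j$, we get $\partial\xi=(0,\dots,0,\varphi)$.

Split $\xi=\xi^++\xi^-$ into its polynomial part and a part that is $O(1/z)$. Define
$$\delta=(0,\dots,0,e\rho_{L-1})-\partial\xi^+=(0,\dots,0,p\lambda)+\partial\xi^-.$$
The first expression shows that $\delta_j$ is polynomial, and the second shows that $\deg\delta_j\le k_j$. The contribution of $\partial\xi^+$ to (3) telescopes to zero. Hence $d\mu_\theta(\delta)=e\rho_{L-1}R_{L-1}=p$. ∎

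**Lemma 6.** Let $\deg R_i=d_i$. For real polynomials $e=(e_1,\dots,e_i)$ with $\deg e_j<\deg\pi_j$, set
$$\widetilde W_j=W_j+e_j\,r_j\,\rho_{j-1}\quad(j\le i),\qquad\widetilde W_j=W_j\quad(j>i).\tag{7}$$
Then Lemma 4 applies with $t=e$. For large $\Omega$ and small $e$, the $i$-th content of $\theta(e)$ is $\prod_{j\le i}(\pi_j+e_j)$. If $i=L$ and $f$ is normalized, this product is the filter of $\theta(e)$.

*Proof:* First change a single layer $l$. For $j<l$, the rows $\lambda_j=\rho_{l-1}W_{l-1:j+1}/\kappa_{l-1}$ satisfy $\lambda_jW_j=\lambda_{j-1}$. Set
$$h_j=I+\frac{e_l}{\pi_l}R_j\lambda_j\quad(j<l),\qquad h_j=I\quad(j\ge l).$$
Then $h_jW_j=W_jh_{j-1}$ for $j\ne l$, and $W_lh_{l-1}=W_l+e_lr_l\rho_{l-1}$. This is (5).

These formulas involve only $W_1,\dots,W_l$. We can thus change the layers in the order $l=i,\dots,1$ and multiply the resulting $h_j$.

By (4), $\widetilde R_i=r_i\prod_{j\le i}(\pi_j+e_j)$. Let $\Omega$ contain all roots of an entry of $R_i$ of degree $d_i$. For small $e$, it then contains all zeros of $R_i(e)$ and of $\widetilde R_i$, so these two columns have the same content. The last claim holds because the top coefficients of the layers are unchanged. ∎

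### B. Generic data

The filters with $s$ distinct roots form a set of dimension at most $s+1$. A second channel gives $V(O)$ at least one dimension more.

**Lemma 7.** Let $c\ge2$ and let $O$ be a plateau of $f$. If $f=0$, then $\dim V(O)\ge1$. If $f\ne0$ has $s$ distinct roots in $\mathbb C\cup\{\infty\}$, then
$$\dim V(O)\ge\min\{s+2,\;D+1\}.$$

*Proof:* Let $f=0$ and suppose that $d\mu$ vanishes on $O$. Since $\mu$ is linear in each layer, a small change of one layer does not leave $O$. Changing the layers one after another shows that $\mu$ vanishes on an open set, which is impossible.

Now let $f$ be normalized. By Lemma 3, we may assume that the contents are constant on $O$. Fix $\theta\in O$. If $\kappa_{L-1}=1$, then $V(O)=\mathcal P_D$ by Lemma 5. Otherwise, let $i<L$ be the largest index with $\pi_i\ne1$. With $\kappa=\kappa_{i-1}$, we have $f=\kappa\,\pi_i\,\pi_L$.

Let $\mathcal T$ be the space of multiples of $\gcd(f,f')$ in $\mathcal P_D$. It has dimension $s+1$, and its complexification is spanned by $f$ and the quotients $f/(z-z_0)$ for the roots $z_0$ of $f$. Scaling a layer shows that $f\in V(O)$. Lemma 6 shows that $e_jf/\pi_j\in V(O)$ whenever $\deg e_j<\deg\pi_j$. Hence $\mathcal T\subseteq V(O)$. We assume $V(O)=\mathcal T$ and derive a contradiction in three steps.

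*Step 1: a factor of $S_i$.* By (3), the product of any entry of $S_i$ with any entry of $R_{i-1}$ lies in $\mathcal T$. At each root of $f$, this gives
$$\operatorname{ord}S_i+\operatorname{ord}\kappa\ge\operatorname{ord}f-1 .$$
Write $\pi_L=\gamma\eta$ with monic factors, where every root of $\gamma$ is a root of $\pi_i$, and $\eta$ is coprime to $\pi_i$. At a root of $\gamma$, we get $\operatorname{ord}S_i\ge\operatorname{ord}\pi_i+\operatorname{ord}\gamma-1\ge\operatorname{ord}\gamma$. Thus $\gamma$ divides $S_i$.

*Step 2: a change of layer $i$ can be compensated.* Apply Lemma 6 to the whole network with $e_i=e$, $e_L=\gamma\hat e$ and all other $e_j=0$. Here $\deg e<\deg\pi_i$ and $\deg\hat e<\deg\eta$. Then $\widetilde R_{i-1}=R_{i-1}$ is divisible by $\kappa$, and
$$\widetilde S_i=S_i+\gamma\hat e\,\rho_{L-1}W_{L-1:i+1}$$
is divisible by $\gamma$. The network $\theta(e,\hat e)$ inherits both properties, and its filter is $\kappa\gamma(\pi_i+e)(\eta+\hat e)$.

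Add $\tau\Delta$ to layer $i$ of this network, where $\Delta$ is a constant real matrix. The filter remains divisible by $\kappa\gamma$. Write it as $\kappa\gamma F(e,\hat e,\tau)$, and rescale the last layer so that $F$ is monic of degree $\deg(\pi_i\eta)$.

At the origin, the derivative of $F$ with respect to $(e,\hat e)$ is $(e,\hat e)\mapsto e\eta+\pi_i\hat e$. By coprimality, this is a bijection onto the polynomials of degree less than $\deg(\pi_i\eta)$. The implicit function theorem gives $e(\tau),\hat e(\tau)\to0$ with $F=\pi_i\eta$. The resulting networks $\theta_\tau$ lie in $O$ for small $\tau$.

*Step 3: the content changes.* By (6), on $\Omega$,
$$R_i(\theta_\tau)=g_0^{-1}\kappa\,\big[(\pi_i+e)\,g_ir_i+\tau\,\Delta\,g_{i-1}r_{i-1}\big].$$
Let $z_0$ be a root of $\pi_i$. The vectors $r_{i-1}(z_0)$ and $r_i(z_0)$ are nonzero and $c_i\ge2$. We can therefore choose $\Delta=\mathbf e_a\mathbf e_b^\top$ such that $r_i(z_0)$ and $\Delta r_{i-1}(z_0)$ are linearly independent over $\mathbb C$.

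Since $g_{i-1},g_i\to I$, the bracket is nonzero at $z_0$ for small $\tau\ne0$. So $\kappa_i=\kappa\pi_i$ does not divide $R_i(\theta_\tau)$. This contradicts the constancy of the contents on $O$. ∎

A dimension count, in the spirit of the one used for low-rank semidefinite programs [13], now answers Problem 1(a).

**Theorem 8.** Let $c\ge2$, and let the depth, the kernel sizes, $N$ and $T$ be arbitrary. For all data outside a proper algebraic subset, every local minimum of $\ell\circ\mu$ with the loss (2) is global.

*Proof:* We use three standard facts on semialgebraic sets [14]. They are closed under first-order definitions. Polynomial maps do not increase their dimension. A family whose fibers have dimension at most $a$, over a base of dimension $b$, has dimension at most $a+b$.

Consider
$$\mathcal B=\{(f,G):\ G\ne0,\ G\perp V(O)\text{ for some plateau }O\text{ of }f\}.$$
It suffices to consider plateaus cut out by open balls, so $\mathcal B$ is semialgebraic. For fixed $f$, countably many balls suffice. Hence the fiber of $\mathcal B$ over $f$ lies in a countable union of spaces $V(O)^\perp$.

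By Lemma 7, the fiber over a nonzero filter with $s$ distinct roots is empty or has dimension at most $D-s-1$. These filters form a set of dimension at most $s+1$. The fiber over $0$ has dimension at most $D$. Thus $\dim\mathcal B\le D$.

Suppose that the data $(x,y)$ admit a spurious local minimum with filter $f$. Then $G=\nabla\ell(f)\ne0$ by convexity, and $(f,G)\in\mathcal B$ by Lemma 2. The residuals $u^n=f*x^n-y^n$ are not all zero, and
$$G_a=\sum_{n,t}u^n_t\,x^n_{t-a},\qquad a=0,\dots,D.\tag{8}$$
For fixed $u\neq0$, these $D+1$ linear equations in $x$ are independent. Indeed, the coefficients of their combination with weights $p\ne0$ are those of the products $u^n(z)\,p(1/z)$, and one of these products is nonzero.

The tuples $(f,G,u,x)$ with $(f,G)\in\mathcal B$, $u\neq0$ and (8) therefore form a set of dimension at most
$$D+NT+N(T+D)-(D+1).$$
This is one less than the dimension of the data space. The map $(f,G,u,x)\mapsto(x,\,f*x-u)$ covers all data with a spurious minimum. Its image is a semialgebraic set of lower dimension, so it lies in a proper algebraic subset. ∎

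**Remark 9.** Theorem 8 fails for one channel, by the repeated-root mechanism of [7]. Take $L=2$ and $k_1=k_2=2$, so that every quartic is representable. All networks near $W_1=z(z-1)$, $W_2=z(z+1)$ have filters with four real roots. Suppose that the loss is strictly convex and that the least-squares filter has two non-real roots and is close to $z^2(z^2-1)$. Then the best real-rooted filter gives a spurious local minimum. Such data contain an open set.

### C. Arbitrary data

For special data, spurious minima can persist. The next lemma, together with Lemma 2, shows that they require the product of the inner layers to have rank at most one.

**Lemma 10.** If $\operatorname{rank}W_{L-1:2}\ge2$ on a plateau $O$ of $f$, then $V(O)=\mathcal P_D$. If also $f\ne0$, then $d\mu_\theta$ is onto for some $\theta\in O$.

*Proof: Case $f\ne0$.* Let $f$ be normalized, let the contents be constant on $O$, and fix $\theta\in O$. By Lemma 5, it suffices to show that $\kappa_{L-1}=1$. Suppose instead that $i<L$ is the first index with $\pi_i\ne1$.

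Since $\operatorname{rank}W_{i:2}\ge2$, there is a rational column $v$ with $S_1v=0$ and $W_{i:2}v\neq0$. Put $v_j=W_{j:2}v$, and scale $v$ so that $v_i$ is polynomial with coprime entries. Change only layer $i$, to
$$\widetilde W_i=W_i+t\,v_i\,\rho_{i-1}.$$

To verify (5), set $h_0=1$ and $h_j=I+t\,v_jm_j$ for $j\geq1$, where
$$m_j=\rho_{i-1}W_{i-1:j+1}-S_j/f\quad(j<i),\qquad m_j=-S_j/f\quad(j\ge i).$$
Here $m_0=0$ because $\kappa_{i-1}=1$. For $j\ne i$, equation (5) follows from $m_jW_j=m_{j-1}$. For $j=i$, it follows from $m_iW_i+\rho_{i-1}=m_{i-1}$ and $m_iv_i=0$.

We have $\widetilde R_i=R_i+tv_i$ and $\widetilde R_L=f$. Apply Lemma 4 with $\Omega$ containing all roots of $f$. The filter of $\theta(t)$ is monic of degree $D$ and has the same roots as $f$, with multiplicities. So $\theta(t)\in O$ for small $t$. For $t\ne0$, however, $R_i(t)$ does not vanish at the roots of $\pi_i$. This contradicts the constancy of $\kappa_i$.

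*Case $f=0$.* Fix $\theta\in O$. If $R_{L-1}\ne0$ and $S_1=0$, transpose the network, after which $R_{L-1}=0$. Let $i$ be the first index with $R_i=0$. Then $W_{i:2}\ne0$. For $i<L$ this follows from the rank assumption, and for $i=L$ it follows from $S_1\ne0$. Fix a nonzero row $b$ of $W_{i:2}$.

At a point of $O$ with $R_i=0$, small changes of the layers after $i$ do not leave $O$. By multilinearity, $V(O)$ then contains $S_i\,dR_i(\delta)$ for every choice of these layers. In particular, we may take $S_i=z^a\mathbf e_b^\top$ with $0\le a\le D-d_i$. It thus suffices to show that the polynomials $\mathbf e_b^\top dR_i(\delta)$, taken at such points, span $\mathcal P_{d_i}$.

This is clear for $i=1$. For $i>1$, assume that $\deg R_{i-1}=d_{i-1}$ and apply Lemma 6 to the first $i-1$ layers. For small $e$, the network $\theta(e)$ lies in $O$ and has $R_i=0$. Its truncation $(W_1,\dots,W_{i-1},\mathbf e_b^\top W_i)$ satisfies the assumptions of Lemma 5. The span therefore contains
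$$\prod_{j<i}(\pi_j+e_j)\cdot\mathcal P_{d_i-\deg\kappa_{i-1}} .$$
The polynomials $\pi_j+e_j$ span $\mathcal P_{\deg\pi_j}$, and the $e_j$ vary independently. Hence these products span $\mathcal P_{d_i}$. ∎

We next bound the rank that can be lost. Let
$$\nu=\frac{D+1}{1+\min_jk_j},$$
so that $\nu\le L$ for equal kernel sizes.

**Lemma 11.** Every plateau contains a plateau on which
$$\operatorname{rank}W_{L-1:2}\ge c-\sqrt\nu\,\lceil\log_2(L-1)\rceil .$$

*Proof:* Choose $\theta$ in the plateau to maximize the sum of the ranks of all $W_{j:i}$. Rank is lower semicontinuous, so all these ranks are constant on the plateau near $\theta$.

Fix $2\le i\le p\le j\le L-1$ and write $M=W_{j:i}=AW_pB$ with $A=W_{j:p+1}$ and $B=W_{p-1:i}$. The spaces
$$X=B\ker M,\qquad Y=\{\varphi A:\varphi M=0\}$$
have dimensions $a=\operatorname{rank}B-\operatorname{rank}M$ and $b=\operatorname{rank}A-\operatorname{rank}M$ over $\mathbb R(z)$.

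Let $\mathcal K$ be the real space of changes $\delta$ of layer $p$ with $S_p\delta R_{p-1}=0$. With $n=c_pc_{p-1}$, we have
$$\dim\mathcal K\ge n(k_p+1)-(D+1).$$
These changes preserve the filter, so $M+tA\delta B$ has the same rank as $M$ for small $t$. Choose bases over $\mathbb R(z)$ in which $M=\operatorname{diag}(I,0)$. The minors that border the block $I$ vanish for all small $t$, and their terms linear in $t$ give $Y\delta X=0$.

Thus $\mathcal K$ lies in an $\mathbb R(z)$-subspace of dimension $n-ab$. An element of that subspace is determined by a suitable set of $n-ab$ entries. Hence $\dim\mathcal K\le(n-ab)(k_p+1)$. Comparing the two bounds gives $ab\le\nu$, and so
$$\operatorname{rank}M\ge\min\{\operatorname{rank}A,\operatorname{rank}B\}-\sqrt\nu .$$

An empty product has rank at least $c$. Taking $p$ in the middle, induction on $h$ shows that a product of fewer than $2^h$ consecutive inner layers has rank at least $c-h\sqrt\nu$. ∎

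**Theorem 12.** Let $c\ge2+\sqrt\nu\,\lceil\log_2(L-1)\rceil$. For every differentiable convex $\ell:\mathcal P_D\to\mathbb R$, all local minima of $\ell\circ\mu$ are global. Moreover, $\mu$ maps every neighborhood of a network with nonzero filter onto a neighborhood of that filter.

*Proof:* By Lemmas 10 and 11, $V(O)=\mathcal P_D$ for every plateau. Lemma 2 gives $\nabla\ell(f)=0$ at a local minimum, and the first claim follows by convexity.

If $\mu(\theta)\ne0$, then Lemmas 10 and 11 show that every open neighborhood of $\theta$ contains a network with the same filter at which $\mu$ is a submersion. This gives the second claim. ∎

## V. Spurious minima at every width

We now show that the channel count in Theorem 12 is optimal up to the logarithm. All hidden layers have $c\ge2$ channels, and $k_j=k\ge1$.

Three layers of our network have rank one, which splits the filter into four scalar factors. Each factor has a real root at zero. Many additional double roots make it costly to raise the ranks. As a result, the constant coefficient of the filter can change only to second order.

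### A. Construction

Let $n=(c-1)^2(2k+2)$. Take a set $Z$ of $n$ positive integers, split into blocks $Z_{ab}$, $2\le a,b\le c$, of $2k+2$ consecutive integers each. Define columns $p,q\in\mathcal P_n^c$ whose entries are monic with the following simple roots.

- The roots of $p_1=q_1=\omega$ are the points of $Z$.
- For $a\ge2$, the roots of $q_a$ are the points of $Z\setminus\bigcup_bZ_{ab}$.
- For $b\ge2$, the roots of $p_b$ are the points of $Z\setminus\bigcup_aZ_{ab}$, together with the midpoints between consecutive elements within each of the blocks $Z_{2b},\dots,Z_{cb}$.

For $\zeta\in Z_{ab}$, we have
$$q(\zeta)=q_a(\zeta)\,\mathbf e_a,\qquad p(\zeta)=p_b(\zeta)\,\mathbf e_b,\tag{9}$$
and $q_a(\zeta)p_b(\zeta)$ is nonzero and alternates in sign along the block. Set
$$v=\mathbf e_1+z^k\mathbf e_2,\qquad M=\mathbf e_1v^\top,\qquad U=I-z^k\mathbf e_1\mathbf e_2^\top .$$
Then $v^\top U=\mathbf e_1^\top$ and $q^\top MUp=\omega^2$.

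We call $\Gamma=\operatorname{diag}(q)\,M\,U\operatorname{diag}(p)$ a *gate* and $M$ its *cut*. The matrices $M$ and $U$ are single layers. Since all roots are real, each diagonal factor is a product of $\lceil n/k\rceil\le4(c-1)^2$ diagonal layers of degree at most $k$.

Build three gates from disjoint sets $Z^1,Z^2,Z^3$. Let $\theta^*$ consist of the layers of
$$(z\mathbf 1^\top)\,\Gamma_3\,(z\mathbf 1\mathbf 1^\top)\,\Gamma_2\,(z\mathbf 1\mathbf 1^\top)\,\Gamma_1\,(z\mathbf 1).$$
There are at most $24(c-1)^2+10$ layers, and identity layers extend the network to any larger depth. Its filter
$$f^*=z^4(\omega_1\omega_2\omega_3)^2$$
is nonnegative on $\mathbb R$.

### B. Local minimality

**Lemma 13.** There is a constant $C$ such that the filter $f$ of every network near $\theta^*$ satisfies $|f(0)|\le C\|f-f^*\|^2$.

*Proof:* Let $\varepsilon=\|f-f^*\|$. Asymptotic notation refers to $\theta\to\theta^*$.

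*Step 1: coordinates near a cut.* Consider the map $(\alpha,\beta)\mapsto\alpha\beta^\top$ on $\mathbb R^c\times\mathcal P_k^c$. Let $\mathcal M$ be the image of its derivative at $(\mathbf e_1,v)$. It consists of the matrices in $\mathcal P_k^{c\times c}$ whose rows $2,\dots,c$ are constant multiples of $v^\top$. Fix a complement $\mathcal N$ of $\mathcal M$. By the inverse function theorem, each layer near $M$ can be written as
$$\alpha\beta^\top+E,\qquad E\in\mathcal N,$$
with $(\alpha,\beta,E)\to(\mathbf e_1,v,0)$ as the layer tends to $M$.

Suppose that $E\in\mathcal P_k^{c\times c}$ satisfies $(q^\top EUp)(\zeta)\ge0$ for all $\zeta\in Z$. Let $a,b\ge2$. By (9), the polynomial $(EU)_{ab}$ alternates weakly in sign on $2k+2$ consecutive integers. Its degree is at most $2k$, so its finite difference of order $2k+1$ is zero. All terms of this difference have the same weak sign. They all vanish, and so $(EU)_{ab}=0$.

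Row $a$ of $E$ is thus a polynomial multiple of $\mathbf e_1^\top U^{-1}=v^\top$. The multiple is constant because $\deg E\le k$. Hence $E\in\mathcal M$. By compactness of the unit sphere in $\mathcal N$, there is a constant $C_1$ with
$$\|E\|\le C_1\max_{\zeta\in Z}\big(-(q^\top EUp)(\zeta)\big)\qquad\text{for all }E\in\mathcal N.\tag{10}$$

*Step 2: each cut has $\|E\|=O(\varepsilon)$.* Let $S$ and $R$ be the products of the layers after and before the cut, so that
$$f=(S\alpha)(\beta^\top R)+SER.$$
At $\theta^*$, we have $S=u\,q^\top$ and $R=w\,Up$. The scalar polynomials $u$ and $w$ are products of powers of $z$ and of the $\omega^2$ of other gates, so they are positive on the set $Z$ of this gate.

At $\theta^*$, the polynomial $S\alpha=u\omega$ has a simple root at each $\zeta\in Z$. At $\theta$, it therefore has a real root $x_\zeta\to\zeta$. Since $f^*(x_\zeta)\ge0$,
$$-O(\varepsilon)\le f(x_\zeta)=(SER)(x_\zeta)=(u\,w\,q^\top EUp)(\zeta)+o(1)\|E\|.$$
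By (10), $\|E\|\le O(\varepsilon)+o(1)\|E\|$. Hence $\|E\|=O(\varepsilon)$.

*Step 3: the constant coefficient.* Replacing the three cuts of $\theta$ by their parts $\alpha\beta^\top$ gives a product $F=F_0F_1F_2F_3$ of four scalar polynomials. By Step 2, $\|F-f^*\|=O(\varepsilon)$. At $\theta^*$, the factors are
$$z\omega_1,\qquad z\omega_1\omega_2,\qquad z\omega_2\omega_3,\qquad z\omega_3 .$$
So each $F_j$ has exactly one root $x_j$ in $|z|\le\frac12$, and this root is real. By the residue theorem,
$$\sum_{j=0}^3x_j^2=\frac1{2\pi\mathrm i}\oint_{|z|=1/2}z^2\,\frac{F'(z)}{F(z)}\,dz .$$
The right side is smooth in $F$ near $f^*$ and vanishes at $f^*$. Hence $x_j=O(\sqrt\varepsilon)$ and $F_j(0)=O(\sqrt\varepsilon)$.

Now expand $f(0)$ in the three matrices $E$. The term without any $E$ is $F(0)=O(\varepsilon^2)$. A term with exactly one $E$ contains two of the factors $F_j(0)$, so it is $O(\varepsilon^2)$. The remaining terms contain at least two matrices $E$ and are also $O(\varepsilon^2)$. ∎

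**Theorem 14.** Let $c\ge2$, $k\ge1$ and $L\ge24(c-1)^2+10$. For any inputs that make the loss (2) strictly convex, there are outputs for which $\ell\circ\mu$ has global minimum zero and a local minimum of positive loss.

*Proof:* Let $\Sigma\succ0$ be the Hessian of $\ell$, which depends only on the inputs. Let $G$ be the constant polynomial $1$. For $\tau>0$, set
$$f^\circ=f^*+\tau\,\Sigma^{-1}G,\qquad y^n=f^\circ*x^n .$$
By (1), the global minimum is zero, whereas $\ell(f^*)>0$. Since $f^*(0)=0$, Lemma 13 gives, for all networks near $\theta^*$,
$$\ell(f)-\ell(f^*)=\tfrac12(f-f^*)^\top\Sigma(f-f^*)-\tau f(0)\ge\big(\tfrac12\lambda_{\min}(\Sigma)-\tau C\big)\|f-f^*\|^2 .$$
For small $\tau$, the right side is nonnegative, so $\theta^*$ is a local minimum. ∎

## VI. Conclusion

For deep linear 1D CNNs with scalar input and output, two channels remove all spurious local minima for generic data, and this number is optimal. For worst-case data and equal kernel sizes of at least two, spurious minima exist when $2\le c\le1+\sqrt{(L-10)/24}$ and are absent when $c\ge2+\sqrt L\lceil\log_2L\rceil$. We have not closed the logarithmic gap between these bounds. Our results do not exclude degenerate saddle points, and they do not cover vector-valued signals, strides or 2D convolutions.
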